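# HOW MUCH FASTER CAN THE GAUSS–SEIDEL ALGORITHM COMPUTE A MAXIMUM CORRELATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum correlation among $m$ sets of variables can be computed by the Horst–Jacobi algorithm or by its Gauss–Seidel variant. In reported experiments the latter is faster by a modest factor. This paper determines how large the factor can be. We consider positive definite problems with at least two variables per set, and measure the speedup by the ratio of the asymptotic convergence rates at a nondegenerate maximizer. For two sets the speedup is less than $4/3$, and this is sharp. For each fixed $m\ge3$, its supremum over problems with at most $n$ variables has the exact order $n^{\alpha_m}$, with an explicit exponent $0<\alpha_m<1$. For instance, $\alpha_3=\frac2\pi\arctan\frac1{5\sqrt3}$. When $m\ge3$ and $n$ is unrestricted, any numbers $0<a\le b<1$ occur as the Gauss–Seidel and Horst–Jacobi convergence factors at a global maximizer. For the classical block Gauss–Seidel method on positive definite linear systems, the analogous exponent for the ratio of spectral gaps is $1-2/m$.

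*Key words and phrases.* Canonical correlation, multivariate eigenvalue problem, Gauss–Seidel method, convergence factor, field of values.

## 1. Introduction

Canonical correlation analysis looks for linear combinations, one from each of several sets of variables, that agree with each other as closely as possible. The two-set theory goes back to Hotelling [8], and its extension to more sets to Horst [7]. Let $A=(A_{ij})\in\mathbb R^{n\times n}$ be symmetric and positive definite, with blocks $A_{ij}\in\mathbb R^{n_i\times n_j}$ for $1\le i,j\le m$. We assume throughout that every $n_i\ge2$. The maximal correlation problem (MCP) is

$$
\begin{cases}\text{Maximize}& r(\mathbf x):=\mathbf x^\top A\mathbf x\\ \text{subject to}&\|\mathbf x_i\|=1,\quad i=1,\dots,m.\end{cases}\tag{1.1}
$$

Here $\|\cdot\|$ is the Euclidean norm, or the spectral norm for matrices. The critical points of (1.1) solve the multivariate eigenvalue problem (MEP)

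$$
A\mathbf x=\Lambda\mathbf x,\qquad \Lambda=\operatorname{diag}\{\lambda_1I^{[n_1]},\dots,\lambda_mI^{[n_m]}\}.\tag{1.2}
$$

Two standard iterations for the MEP differ only in when an updated block is first used.

> **Algorithm 1** (Horst–Jacobi [7]). For $k=0,1,\dots$ and $i=1,\dots,m$, set
> $$\mathbf y_i:=\sum_{j=1}^mA_{ij}\mathbf x_j^{(k)},\qquad \mathbf x_i^{(k+1)}:=\mathbf y_i/\|\mathbf y_i\|.$$

> **Algorithm 2** (Gauss–Seidel [2]). For $k=0,1,\dots$ and $i=1,\dots,m$, set
> $$\mathbf y_i:=\sum_{j<i}A_{ij}\mathbf x_j^{(k+1)}+\sum_{j\ge i}A_{ij}\mathbf x_j^{(k)},\qquad \mathbf x_i^{(k+1)}:=\mathbf y_i/\|\mathbf y_i\|.$$

Chu and Watterson [2] proved convergence of Algorithm 1 for generic $A$, and Zhang and Chu [18] did the same for Algorithm 2. In the random tests of [18, Table 5], Algorithm 1 needs about $1.2$ times as many iterations as Algorithm 2 when $m=2$, and about $1.5$ times as many when $m=100$. These figures raise the question studied here: *how large can the advantage of Algorithm 2 be?*

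Let $\rho_J$ and $\rho_G$ be the local convergence factors of Algorithms 1 and 2 at a nondegenerate maximizer; see Section 2. Define the *speedup* by

$$
S:=\frac{\ln\rho_G}{\ln\rho_J}.\tag{1.3}
$$

Let $S_m(n)$ be its supremum over all problems with $m$ sets and at most $n$ variables, and over all their nondegenerate maximizers.

Experience with linear systems suggests a bound of $2$. The speedup is exactly $2$ for consistently ordered matrices [17], and at most $2$ when the Jacobi matrix is symmetric and nonnegative [16, Chapter 4]. For general positive definite matrices, attention has centered on how *slow* a cyclic sweep can be. See [13, 14] for successive overrelaxation and [9, 15] for block coordinate descent. In our direction, the resolvent inequality of Davies and Simon [4], applied in the energy norm, yields $1-\rho_G\le O(n)(1-\rho_J)$. We know of no earlier determination of the true order.

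Our main result is that $S_2(n)=4/3$ for $n\ge4$, whereas for each fixed $m\ge3$ and all $n\ge3m$,

$$
S_m(n)\asymp n^{\alpha_m},\qquad \alpha_m:=\frac2\pi\arctan t_m,\qquad t_m:=\max_{1\le \ell<m}\frac1{2m-\ell}\sum_{k=1}^{\ell}\cot\frac{k\pi}m.\tag{1.4}
$$

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $m$. The lower bound already holds for correlation matrices with $A_{ii}=I$, at global maximizers. We also show that, for $m\ge3$ and unrestricted $n$, every pair $0<\rho_G\le\rho_J<1$ occurs. Algorithm 2 can therefore converge arbitrarily fast on a three-set problem on which Algorithm 1 converges arbitrarily slowly.

Several of our tools have precedents. Circulants were used by Mathias [10] to analyze triangular truncation. The field of values of a product of orthogonal projections is known to have a corner at $1$; see [1]. Here we need the exact angle of the corresponding corner. The link between such angles and power laws is familiar from the theory of Volterra operators [5], and our use of Blaschke products follows Nikolski [11]. Section 6 rests on a matrix version of Herrero's observation [6] that certain normal operators are limits of nilpotent ones.

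Section 2 linearizes the two algorithms, and Section 3 settles the case of two sets. Sections 4 and 5 prove the upper and lower bounds in (1.4), together with their counterparts for linear systems. Section 6 constructs problems with prescribed convergence factors.

## 2. Local convergence factors

We write $\prec$ and $\preceq$ for the order of Hermitian matrices, and $\rho(\cdot)$ for the spectral radius. Split a real symmetric matrix with $m\times m$ blocks as $B=D+L+L^\top$, where $D$ is block diagonal and $L$ is strictly block lower triangular. Define

$$
H:=I-B,\qquad M:=I-L,\qquad G:=M^{-1}(D+L^\top)=I-M^{-1}H.\tag{2.1}
$$

These matrices satisfy

$$
M+M^\top=I+D+H.\tag{2.2}
$$

A solution $\mathbf x^*$ of the MEP is a *nondegenerate maximizer* if $\Lambda-A$ is positive definite on the tangent space $\{\mathbf v:\mathbf v_i^\top\mathbf x_i^*=0\text{ for all }i\}$. This is the second-order sufficient condition of [18, Theorem 2.1]. Since $A\succ0$ and $n_i\ge2$, it forces every $\lambda_i>0$. Let the columns of $Q_i$ be an orthonormal basis of $(\mathbf x_i^*)^\perp$. The *reduced matrix* $B$, of order $n-m$, has the blocks

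$$
B_{ij}:=(\lambda_i\lambda_j)^{-1/2}Q_i^\top A_{ij}Q_j .
$$

**Theorem 2.1.** *At a nondegenerate maximizer we have $0\prec B\prec I$, and the derivatives of one sweep of Algorithms 1 and 2 are similar to $B$ and $G$, respectively.*

*Conversely, every symmetric block matrix with $0\prec B\prec I$ is the reduced matrix of an MCP at a nondegenerate global maximizer that is unique up to sign. If $D=\kappa I$ with $1/m<\kappa<1$, this MCP can be chosen with all $A_{ii}=I$.*

*Proof.* The inequality $B\succ0$ follows from $A\succ0$, and $B\prec I$ restates nondegeneracy. Since $\lambda_i>0$, both sweeps fix $\mathbf x^*$. The derivative of $\mathbf y\mapsto\mathbf y/\|\mathbf y\|$ at $\lambda_i\mathbf x_i^*$ is $\lambda_i^{-1}Q_iQ_i^\top$. In the local coordinates $\mathbf e_i=\lambda_i^{1/2}Q_i^\top\mathbf x_i$, the linearized sweeps are therefore $\mathbf e'=B\mathbf e$ and $\mathbf e'=L\mathbf e'+(D+L^\top)\mathbf e$.

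For the converse, take $0<s<1$ and put

$$
\Gamma:=sI+\frac{1-s}m\mathbf 1\mathbf 1^\top\in\mathbb R^{m\times m},\qquad A_{ij}:=\begin{pmatrix}\Gamma_{ij}&0\\0&B_{ij}\end{pmatrix}.
$$

Let each $\mathbf x_i^*$ be the first coordinate vector. The matrix $A$ is permutation similar to $\Gamma\oplus B$. It is positive definite, and its largest eigenvalue $1$ is simple, with eigenvector $\mathbf x^*$. Thus $r(\mathbf x)\le m$ on the feasible set, with equality only at $\pm\mathbf x^*$. We have $\Lambda=I$, so the reduced matrix is $B$.

If $D=\kappa I$, choose $s$ so that $\Gamma_{ii}=\kappa$, and replace $A$ by $A/\kappa$. This scaling leaves the reduced matrix unchanged. □

The next estimate is a quantitative form of the classical convergence argument for the Gauss–Seidel method.

**Lemma 2.2.** *If $H\succ0$ and $D\succeq0$, then every eigenvalue $\mu$ of $G$ satisfies*

$$
1-|\mu|^2\ge|1-\mu|/\|M\|>0.
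$$

*Proof.* Let $\mathbf u$ be a unit eigenvector and put $h=\mathbf u^*H\mathbf u>0$. By (2.1), $h=(1-\mu)\mathbf u^*M\mathbf u$. Hence $\mu\ne1$ and $h\le|1-\mu|\,\|M\|$. By (2.2),

$$
1\le 2\operatorname{Re}\mathbf u^*M\mathbf u-h=h\,\frac{1-|\mu|^2}{|1-\mu|^2}.
$$

The two inequalities give the assertion. □

At a nondegenerate maximizer we have $\det G=\det D>0$. Thus

$$
\rho_J:=\rho(B)\qquad\text{and}\qquad\rho_G:=\rho(G)
$$

both lie in $(0,1)$. By the linear convergence theorem [12, 10.1.4], they are the root-convergence factors of the two algorithms. That is, each is the supremum of $\limsup_k\|\mathbf x^{(k)}-\mathbf x^*\|^{1/k}$ over the runs converging to $\mathbf x^*$.

We shall treat two classes of matrices together:

$$
\text{(C)}\quad 0\prec B\prec I,\qquad\qquad\text{(L)}\quad D=0\ \text{ and }\ H\succ0 .
$$

Class (C) describes the correlation problem. In class (L), $G$ is the classical block Gauss–Seidel matrix for a linear system with coefficient matrix $H$. Every real symmetric positive definite system can be brought to class (L) by a block diagonal congruence, which changes its Gauss–Seidel matrix only by a similarity.

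## 3. The case of two sets

With two sets, the eigenvalue problem for $G$ can be symmetrized by Young's diagonal similarity [17]. This limits the speedup.

**Theorem 3.1.** *Let $m=2$ and $0<a\le b<1$. There is an MCP with a nondegenerate maximizer at which $(\rho_G,\rho_J)=(a,b)$ if and only if*

$$
b<\frac{2a}{1+\sqrt a}.\tag{3.1}
$$

*Consequently $S<4/3$ always, and $S_2(n)=4/3$ for $n\ge4$.*

*Proof.* For $\omega>0$, consider the symmetric matrix

$$
F(\omega):=\omega^2I-D-\omega(L+L^\top).
$$

Conjugation by $\operatorname{diag}\{I,\omega I\}$ turns it into $M(\omega^2I-G)$.

Suppose that $(\rho_G,\rho_J)=(a,b)$. Then $F(\omega)$ is nonsingular for $\omega>\sqrt a$, and $F(1)=H\succ0$. By continuity, $F(\sqrt a)\succeq0$. Let $\mathbf v$ be a real unit eigenvector of $B$ for $b$, and put $\delta=\mathbf v^\top D\mathbf v$. Evaluating the positive form $B$ at $(\mathbf v_1,-\mathbf v_2)$ gives $2\delta-b>0$. Therefore

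$$
a\ge\delta+\sqrt a\,(b-\delta)>\tfrac12b(1+\sqrt a),
$$

which is (3.1).

Conversely, assume (3.1). Then $\sigma:=(b-a)/(1-\sqrt a)$ lies in $[0,b/2)$. Put $\delta=b-\sigma$ and

$$
B=\begin{pmatrix}\delta&\sigma\\ \sigma&\delta\end{pmatrix}.
$$

Its eigenvalues are $b$ and $b-2\sigma>0$. Since $a=\delta+\sqrt a\,\sigma$, the matrix $F(\sqrt a)$ is singular, so $a$ is an eigenvalue of $G$. The other eigenvalue is $\delta^2/a\le a$. Theorem 2.1 now supplies an MCP with $n=4$.

Finally, $2a/(1+\sqrt a)<a^{3/4}$, so (3.1) gives $S<4/3$. If $\rho_G>\rho_J$, then $S<1$ anyway. Sharpness follows because $\ln a\big/\ln\frac{2a}{1+\sqrt a}\to4/3$ as $a\to1$. □

## 4. Upper bound for the speedup

From now on $m\ge3$. Put $\zeta=e^{2\pi\mathrm i/m}$ and $c_k=\cot(k\pi/m)$. For $\chi=(\chi_1,\dots,\chi_{m-1})$ with $\chi_k\ge0$ and $\sum\chi_k\le m$, define

$$
\tau(\chi):=\frac{\sum_{k=1}^{m-1}c_k\chi_k}{2m-\sum_{k=1}^{m-1}\chi_k}.\tag{4.1}
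$$

A linear fractional function with positive denominator attains its extrema over a polytope at vertices. The numbers $c_k$ decrease with $k$, and $c_{m-k}=-c_k$. Hence the maxima of both $\tau$ and $|\tau|$ are

$$
t_m\ \text{ on }[0,1]^{m-1},\qquad\quad \cot\frac\pi m\ \text{ on }\Big\{\chi\ge0,\ \sum\chi_k\le m\Big\}.\tag{4.2}
$$

We study the matrix

$$
X:=H^{-1/2}MH^{-1/2},
$$

which is similar to $H^{-1}M=(I-G)^{-1}$. Its field of values is

$$
\mathcal F(X):=\{\mathbf v^*X\mathbf v:\|\mathbf v\|=1\}=\Big\{\frac{\mathbf u^*M\mathbf u}{\mathbf u^*H\mathbf u}:\|\mathbf u\|=1\Big\},
$$

where the vectors are complex. Up to a lower-order term, this set lies in a sector whose opening depends only on $m$.

**Lemma 4.1.** *Let $t=t_m$ in class (C), and let $t=\cot(\pi/m)$ in class (L). Every $x\in\mathcal F(X)$ satisfies $\operatorname{Re}x>0$ and*

$$
|\operatorname{Im}x|\le t\operatorname{Re}x+\sqrt{2m\operatorname{Re}x}.\tag{4.3}
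$$

*Proof.* We use the classical finite Fourier expansion of the sawtooth function,

$$
\operatorname{sgn}j=\frac{2j}m-\frac{\mathrm i}m\sum_{k=1}^{m-1}c_k\zeta^{kj},\qquad |j|<m.\tag{4.4}
$$

To check it, note that both sides are odd in $j$. Since $c_k(\zeta^k-1)=\mathrm i(\zeta^k+1)$, the increment of the right side from $j$ to $j+1$ is $\frac1m\sum_{k=0}^{m-1}(\zeta^{kj}+\zeta^{k(j+1)})$. This equals $1$ for $j=0$ and $0$ for $1\le j\le m-2$.

For a unit vector $\mathbf u$, define

$$
h_k:=\sum_{p,q=1}^m\zeta^{k(p-q)}\mathbf u_p^*H_{pq}\mathbf u_q,\qquad k=0,\dots,m-1 .
$$

Each $h_k$ is the value of the form $H$ at the unit vector with blocks $\zeta^{-kq}\mathbf u_q$. Thus $h_k>0$, and in class (C) also $h_k<1$. In both classes,

$$
\sum_{k=0}^{m-1}h_k=m(1-\mathbf u^*D\mathbf u)\le m.\tag{4.5}
$$

In particular $h_0=\mathbf u^*H\mathbf u\le m$ for every unit $\mathbf u$, so $\|H\|\le m$.

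By (2.2) and (4.5),

$$
\operatorname{Re}\mathbf u^*M\mathbf u=1+\frac{h_0}2-\frac1{2m}\sum_{k=0}^{m-1}h_k\ \ge\ 1-\frac1{2m}\sum_{k=1}^{m-1}h_k.\tag{4.6}
$$

The $(p,q)$ block of $M-M^\top$ is $\operatorname{sgn}(p-q)H_{pq}$. Let $K$ be block diagonal with $p$th block $(p-\frac{m+1}2)I$. Then (4.4) gives

$$
\operatorname{Im}\mathbf u^*M\mathbf u=\frac2m\operatorname{Im}\big(\mathbf u^*KH\mathbf u\big)-\frac1{2m}\sum_{k=1}^{m-1}c_kh_k .
$$

Since $\|K\|\le m/2$, the first term has modulus at most $\|H\mathbf u\|\le\sqrt{mh_0}$. By (4.2) and (4.6), the second has modulus at most $t\operatorname{Re}\mathbf u^*M\mathbf u$. For $x=\mathbf u^*M\mathbf u/h_0$ we obtain

$$
|\operatorname{Im}x|\le t\operatorname{Re}x+\sqrt{m/h_0}.
$$

Finally, (2.2) gives $\operatorname{Re}x\ge1/(2h_0)$, and (4.3) follows. □

We next convert the opening of the sector into a power of the dimension. We need the theorem of Crouzeix and Palencia [3]: for every square matrix $Y$ and every function $f$ holomorphic near $\mathcal F(Y)$,

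$$
\|f(Y)\|\le(1+\sqrt2)\max_{z\in\mathcal F(Y)}|f(z)|.\tag{4.7}
$$

**Lemma 4.2.** *Let $0<\alpha<1$, $\beta=\pi\alpha/2$ and $\gamma\ge1$. Let $Y$ have order $N$, and suppose that every $z\in\mathcal F(Y)$ satisfies*

$$
\operatorname{Re}z>0,\qquad|\operatorname{Im}z|\le\tan\beta\,\operatorname{Re}z+\gamma|z|^{1/2}.\tag{4.8}
$$

*Then, with a constant $C\ge1$ depending only on $\alpha$ and $\gamma$,*

$$
\|Y\|\le CN^\alpha\max\{\rho(Y),\rho(Y)^{\alpha/2}\}.
$$

*Proof.* We first map $\mathcal F(Y)$ into the right half-plane by a function that grows like $|z|^{1/\alpha}$. Using principal powers, put

$$
\nu:=\frac{2\gamma}{\sin(\beta/4)},\qquad\psi(z):=z^{1/2}+\nu z^{\alpha/4},\qquad\phi(z):=\psi(z)^{2/\alpha}.
$$

Both functions are holomorphic for $\operatorname{Re}z>0$.

Let $z=|z|e^{\mathrm i\vartheta}$ satisfy (4.8). By conjugation we may assume $0\le\vartheta<\pi/2$. Condition (4.8) implies $|z|^{1/2}\sin(\vartheta-\beta)\le\gamma$. Hence

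$$
|z|^{1/2}\sin\frac{\vartheta-\beta}2\le\min\{\gamma,|z|^{1/2}\}\le\gamma|z|^{\alpha/4},
$$

the first inequality being trivial when $\vartheta\le\beta$. As $\alpha\vartheta/4\le\beta/4$, it follows that

$$
\operatorname{Im}\big(e^{-\mathrm i\beta/2}\psi(z)\big)\le\gamma|z|^{\alpha/4}-\nu|z|^{\alpha/4}\sin(\beta/4)<0 .
$$

Both summands of $\psi(z)$ have arguments in $[0,\pi/4]$. Therefore $0\le\arg\psi(z)<\beta/2$ and $|\psi(z)|\ge|z|^{1/2}$. On $\mathcal F(Y)$ we thus have

$$
\operatorname{Re}\phi(z)>0,\qquad|\phi(z)|\ge|z|^{1/\alpha}.
$$

Let $y_1,\dots,y_N$ be the eigenvalues of $Y$, repeated by algebraic multiplicity. Define

$$
b_j(z):=\frac{\phi(z)-\phi(y_j)}{\phi(z)+\overline{\phi(y_j)}},\qquad f(z):=z\Big(1-\prod_{j=1}^Nb_j(z)\Big).
$$

Each $b_j$ is holomorphic near $\mathcal F(Y)$, has modulus at most $1$ on $\mathcal F(Y)$, and vanishes at $y_j$. Their product is a holomorphic multiple of the characteristic polynomial of $Y$. By the Cayley–Hamilton theorem, $f(Y)=Y$.

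It remains to bound $f$ on $\mathcal F(Y)$. Put

$$
\xi:=(1+\nu)^2\max\{\rho(Y),\rho(Y)^{\alpha/2}\},\qquad z_0:=(2N)^\alpha\xi,
$$

so that $|\phi(y_j)|\le\xi^{1/\alpha}$. If $|z|\le z_0$, then $|f(z)|\le2z_0$. If $|z|\ge z_0$, then $|z|^{1/\alpha}\ge2\xi^{1/\alpha}$, and

$$
\Big|1-\prod_jb_j(z)\Big|\le\sum_j|1-b_j(z)|\le\frac{2N\xi^{1/\alpha}}{|z|^{1/\alpha}-\xi^{1/\alpha}}\le2\Big(\frac{z_0}{|z|}\Big)^{1/\alpha}\le\frac{2z_0}{|z|}.
$$

Thus $|f|\le2z_0$ on all of $\mathcal F(Y)$, and (4.7) completes the proof. □

**Theorem 4.3.** *For each $m\ge3$ there is a constant $C_m$ such that the following bounds hold for matrices $B$ of order $N$ with $m\times m$ blocks.*

1. *In class (C), $\ \ln\rho(G)/\ln\rho(B)\le C_mN^{\alpha_m}$.*
2. *In class (L), $\ 1-\rho(G)\le C_mN^{1-2/m}\lambda_{\min}(H)$.*

*Proof.* Let $t$ be as in Lemma 4.1. Put $\beta=\arctan t$, $\alpha=2\beta/\pi$ and $\gamma=t+2\sqrt m$.

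**Class (C).** Here $\alpha=\alpha_m$. Take $Y=X-I$. A point $z\in\mathcal F(Y)$ has the form $\mathbf u^*(D+L^\top)\mathbf u/\mathbf u^*H\mathbf u$, so

$$
\operatorname{Re}z=\frac{\mathbf u^*(B+D)\mathbf u}{2\,\mathbf u^*H\mathbf u}>0.\tag{4.9}
$$

The second inequality in (4.8) is trivial for $|z|\le1$. For $|z|\ge1$ it follows from (4.3), since $t+\sqrt{2m(|z|+1)}\le\gamma|z|^{1/2}$.

Write $\eta_J=\rho_J/(1-\rho_J)$ and $\eta_G=\rho_G/(1-\rho_G)$. A dominant eigenvector of $B$ in (4.9) gives $\|Y\|\ge\eta_J/2$. The eigenvalues of $Y$ are $\mu/(1-\mu)$, with $\mu$ an eigenvalue of $G$, so $\rho(Y)\le\eta_G$. Lemma 4.2 yields

$$
\eta_J\le2CN^\alpha\max\{\eta_G,\eta_G^{\alpha/2}\}.
$$

By the concavity of the logarithm and the inequality $1+y^{\alpha/2}\ge(1+y)^{\alpha/2}$ for $y\ge0$,

$$
-\ln\rho_J=\ln(1+\eta_J^{-1})\ge\frac{\ln\big(1+\min\{\eta_G^{-1},\eta_G^{-\alpha/2}\}\big)}{2CN^\alpha}\ge\frac{\alpha\ln(1+\eta_G^{-1})}{4CN^\alpha}=\frac{-\alpha\ln\rho_G}{4CN^\alpha}.
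$$

**Class (L).** Here $\beta=\pi/2-\pi/m$, so $\alpha=1-2/m$. By Lemma 4.1, the matrix $Y=X$ satisfies (4.8). We have $\rho(X)\le1/(1-\rho(G))$, and (2.2) gives $\|X\|\ge1/(2\lambda_{\min}(H))$. Lemma 4.2 therefore yields

$$
\frac1{2\lambda_{\min}(H)}\le\frac{CN^\alpha}{1-\rho(G)}.\qquad\square
$$

## 5. Sharpness of the exponent

To reverse these estimates, we need a matrix of large norm whose field of values lies in a given sector and whose eigenvalues all equal $1$. A discrete fractional integration operator has these properties.

**Lemma 5.1.** *Let $0<\beta<\pi/2$ and $d\ge2$. There is a real $d\times d$ matrix $T$, all of whose eigenvalues equal $1$, of the form*

$$
T=R^{1/2}(I+\tan\beta\,J)R^{1/2},
$$

*where $R\succ0$, $J^\top=-J$, $\|J\|\le1$, and*

$$
\|R\|\ge\frac{4\cos\beta}{\pi^2}\Big(\frac d2\Big)^{2\beta/\pi}.\tag{5.1}
$$

*Proof.* Put $\alpha=2\beta/\pi$ and

$$
w(z):=\Big(\frac{1+z}{1-z}\Big)^\alpha=\sum_{j\ge0}w_jz^j .
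$$

Let $T$ be the lower triangular Toeplitz matrix with entries $w_{p-q}$ for $p\ge q$. Its diagonal entries are $w_0=1$. Since $\alpha<1$, the function $w$ belongs to the Hardy space $H^1$. Its boundary values are $|\cot(\theta/2)|^\alpha e^{\mathrm i\beta\operatorname{sgn}\theta}$, and so

$$
\mathbf v^*T\mathbf v=\frac1{2\pi}\int_{-\pi}^{\pi}|\cot(\theta/2)|^\alpha e^{\mathrm i\beta\operatorname{sgn}\theta}\Big|\sum_{q=1}^dv_qe^{\mathrm iq\theta}\Big|^2d\theta.\tag{5.2}
$$

It follows that $R:=(T+T^\top)/2$ is positive definite and that $|\operatorname{Im}\mathbf v^*T\mathbf v|\le\tan\beta\;\mathbf v^*R\mathbf v$. Hence the real skew-symmetric matrix $J:=\cot\beta\,R^{-1/2}(T-R)R^{-1/2}$ has norm at most $1$.

Now take all $v_q=d^{-1/2}$. For $|\theta|\le\pi/d$, the squared modulus in (5.2) is at least $4d/\pi^2$, and $|\cot(\theta/2)|\ge d/2$. Taking real parts gives (5.1). □

We now build a block circulant matrix whose slowest Gauss–Seidel modes are governed by $T$, while its slowest Jacobi modes are governed by $R$.

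**Lemma 5.2.** *Let $d\ge2$. Suppose that all $\chi_k>0$, that $\sum\chi_k\le m$, and that $\beta:=\arctan\tau(\chi)>0$. For all small $\varepsilon>0$ there is a real symmetric $H\succ0$, with $m\times m$ blocks of order $d$ and diagonal blocks $\frac1m(\sum\chi_k)I$, such that the matrix $G$ associated with $B=I-H$ satisfies*

$$
\lambda_{\min}(H)=\frac\varepsilon{\|R\|},\qquad 1-\rho(G)=\frac\varepsilon g+o(\varepsilon)\quad(\varepsilon\to0).
$$

*Here $R$ is the matrix of Lemma 5.1 and $g:=1-\frac1{2m}\sum\chi_k\in[\frac12,1)$. If all $\chi_k<1$, then also $H\prec I$.*

*Proof.* Take $T,R,J$ from Lemma 5.1. Define Hermitian matrices by $\widehat H_0:=\varepsilon R^{-1}$ and

$$
\widehat H_k:=\chi_k\frac{I+\mathrm iJ}2+\chi_{m-k}\frac{I-\mathrm iJ}2-\frac{\varepsilon}{m-1}R^{-1},\qquad1\le k<m .
$$

Let

$$
H_{pq}:=\frac1m\sum_{k=0}^{m-1}\zeta^{-k(p-q)}\widehat H_k .
$$

The matrix $H$ is unitarily similar to $\bigoplus_k\widehat H_k$. It is real because $\widehat H_{m-k}$ is the entrywise conjugate of $\widehat H_k$. Its diagonal blocks are $\frac1m\sum_k\widehat H_k=\frac1m(\sum\chi_k)I$, so $D\succeq0$.

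At $\varepsilon=0$ and for $k\ge1$, the eigenvalues of $\widehat H_k$ lie between $\chi_k$ and $\chi_{m-k}$. For small $\varepsilon$ this proves $H\succ0$, the formula for $\lambda_{\min}(H)$, and the last assertion.

Let $M_0$ be the value of $M$ at $\varepsilon=0$, and let $E:=m^{-1/2}(I,\dots,I)^\top$. For $1\le k<m$ we have

$$
\sum_{p>q}\zeta^{-k(p-q)}=\sum_{j=1}^{m-1}(m-j)\zeta^{-kj}=\frac m{\zeta^k-1}=-\frac m2(1+\mathrm ic_k).
$$

Since $M_{pq}=H_{pq}$ for $p>q$, and $c_{m-k}=-c_k$, it follows that

$$
E^\top M_0E=I-\frac1{2m}\sum_{k=1}^{m-1}(1+\mathrm ic_k)\widehat H_k\Big|_{\varepsilon=0}=gI+\frac{\sum c_k\chi_k}{2m}J=g(I+\tan\beta\,J).
$$

As $\varepsilon\to0$,

$$
\varepsilon(I-G)^{-1}=\varepsilon H^{-1}M\longrightarrow ERE^\top M_0 .
$$

The nonzero eigenvalues of the limit are those of $RE^\top M_0E$, which is similar to $gT$. The limit therefore has the eigenvalue $g$ with multiplicity $d$, and all its other eigenvalues vanish.

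By continuity of eigenvalues, $d$ eigenvalues of $G$ equal $1-\varepsilon/g+o(\varepsilon)$. The others satisfy $|1-\mu|/\varepsilon\to\infty$, and hence $(1-|\mu|)/\varepsilon\to\infty$ by Lemma 2.2. This proves the formula for $\rho(G)$. □

We can now state the main theorem.

**Theorem 5.3.** *For $m\ge3$ and $n\ge3m$, with $\alpha_m$ given by (1.4),*

$$
\frac{4\cos(\pi\alpha_m/2)}{\pi^2}\Big(\frac n{4m}\Big)^{\alpha_m}\le S_m(n)\le C_mn^{\alpha_m}.
$$

*The lower bound remains valid if the supremum is restricted to matrices with all $A_{ii}=I$ and to global maximizers that are unique up to sign.*

*Proof.* The upper bound follows from Theorems 2.1 and 4.3.

For the lower bound, put $d=\lfloor n/m\rfloor-1$. Then $d\ge2$ and $d\ge n/(2m)$. Choose $\chi\in(0,1)^{m-1}$ with $\tau(\chi)>0$. The matrix $B=I-H$ of Lemma 5.2 belongs to class (C), and $D=\kappa I$ with $\kappa=1-\frac1m\sum\chi_k\in(1/m,1)$. Theorem 2.1 realizes it by an MCP of the required kind with $m(d+1)\le n$ variables.

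As $\varepsilon\to0$, the speedup tends to $\|R\|/g\ge\|R\|$. Apply (5.1), and then let $\tau(\chi)\to t_m$, which is possible by (4.2). □

The same construction settles the corresponding question for linear systems.

**Corollary 5.4.** *Fix $m\ge3$ and let $N\ge2m$. Let $H$ range over the real symmetric positive definite matrices of order at most $N$ with $m\times m$ blocks and $H_{ii}=I$. Their classical block Gauss–Seidel matrices satisfy*

$$
\sup_H\frac{1-\rho(G)}{\lambda_{\min}(H)}\asymp N^{1-2/m}.
$$

*Proof.* The upper bound is in Theorem 4.3. For the lower bound, apply Lemma 5.2 with $d=\lfloor N/m\rfloor$ and $\sum\chi_k=m$, and let $\varepsilon\to0$. Then use (5.1) and let $\chi\to(m,0,\dots,0)$, so that $\beta\to\pi/2-\pi/m$. □

In this corollary $\lambda_{\min}(H)\le1\le\lambda_{\max}(H)\le m$. Up to factors depending only on $m$, the denominator is therefore the spectral gap $2\lambda_{\min}/(\lambda_{\min}+\lambda_{\max})$ of the optimally damped block Jacobi method.

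**Example 1.** Evaluating (1.4) gives the following exponents.

| $m$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| maximizing $\ell$ | 1 | 2 | 2 | 6 |
| $t_m$ | $1/(5\sqrt3)$ | $1/6$ | $0.2127$ | $0.3700$ |
| $\alpha_m$ | $0.073$ | $0.105$ | $0.133$ | $0.226$ |

Since $c_k\ge m/(4k)$ for $k\le m/4$, we have $t_m\ge\frac18\sum_{k\le m/4}1/k$. Hence $\alpha_m\to1$ as $m\to\infty$.

## 6. Prescribed convergence factors

In the examples of Section 5, both convergence factors are close to $1$. One might therefore expect that a sufficiently slow Algorithm 1 at least forces Algorithm 2 to be slow. This is so for two sets, by (3.1), but it fails for three. The matrices constructed below are not required to have $A_{ii}=I$.

**Theorem 6.1.** *Let $m\ge3$ and $0<a\le b<1$. There is an MCP with $m$ sets whose global maximizer is nondegenerate, is unique up to sign, and has $\rho_G=a$ and $\rho_J=b$.*

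*Proof.* By Theorem 2.1, it suffices to construct $B$ in class (C). If $a=b$, take $B=aI$. Assume that $a<b$, and put $\delta=a/2$ and $b'=(1+b)/2$. We may take $m=3$, since further uncoupled $1\times1$ blocks equal to $\delta$ change neither spectral radius.

Let $\eta>0$ be small. All $O(\cdot)$ terms below refer to the spectral norm. Their constants depend only on $a$ and $b$, and in particular not on the dimension.

**Step 1: a nearly symmetric matrix with a single eigenvalue.** In Lemma 5.1, choose first $\beta$ and then $d$ so that $\tan\beta+\|R\|^{-1}\le\eta^3$. For $s\in[a,b']$, put

$$
W:=aI+\frac{s-a}{\|R\|}(T-I),\qquad W_0:=aI+\frac{s-a}{\|R\|}R .
$$

The only eigenvalue of $W$ is $a$. The matrix $W_0$ is symmetric, its spectrum lies in $[a,s]$, and its largest eigenvalue is $s$. Since $\|T-R\|\le\tan\beta\,\|R\|$, we have $\|W-W_0\|\le\eta^3$. For small $\eta$, it follows that $W^{-1}$ and $(W^{-1}-I)^{-1}$ are $O(1)$, and that $W^{-1}=W_0^{-1}+O(\eta^3)$.

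**Step 2: the matrix $B$.** Define

$$
\Phi:=I-\delta W^{-1},\qquad F:=W-2\eta^2\Phi^\top,\qquad Z:=-\frac1{2\eta^2}(W^{-\top}-I)^{-1}(F-F^\top).
$$

By Step 1, $F-F^\top=O(\eta^3)$, so $Z=O(\eta)$. Let $B$ be the symmetric matrix with blocks

$$
B_{11}=\tfrac12(F+F^\top)+\eta^2(Z+Z^\top),\qquad B_{22}=B_{33}=\delta I,
$$

$$
B_{21}=\eta(\Phi-Z^\top W^{-1}),\qquad B_{31}=\eta(\Phi-Z),\qquad B_{32}=Z .
$$

Then $L=O(\eta)$, and

$$
B=\operatorname{diag}\{W_0,\delta I,\delta I\}+O(\eta),\qquad G=\operatorname{diag}\{W_0,\delta I,\delta I\}+O(\eta).\tag{6.1}
$$

For small $\eta$, therefore, $0\prec B\prec I$ and $\rho(B)=s+O(\eta)$, uniformly in $s$.

**Step 3: the spectrum of $G$.** We claim that $GV=VW$ for $V:=(I,\eta I,\eta I)^\top$. The claim is equivalent to $(D+L^\top)V=(I-L)VW$, whose three block rows read

$$
\begin{aligned}
B_{11}+\eta B_{21}^\top+\eta B_{31}^\top&=W,\\
\eta(\delta I+Z^\top)&=(\eta I-B_{21})W,\\
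\eta\delta I&=(\eta I-B_{31}-\eta Z)W.
\end{aligned}
$$

The last two rows follow from $(I-\Phi)W=\delta I$. By the definition of $Z$, the left side of the first row equals

$$
\tfrac12(F+F^\top)-\eta^2(W^{-\top}-I)Z+2\eta^2\Phi^\top=F+2\eta^2\Phi^\top=W .
$$

Let $\Pi$ be the identity matrix with its first block column replaced by $V$. Then $\Pi=I+O(\eta)$. By the claim and (6.1),

$$
\Pi^{-1}G\,\Pi=\begin{pmatrix}W&*\\0&\delta I+O(\eta)\end{pmatrix}.
$$

Since $\delta=a/2$, we conclude that $\rho(G)=a$ for all $s\in[a,b']$ once $\eta$ is small.

Finally, fix $\eta$ so small that, in addition, $\rho(B)<b$ at $s=a$ and $\rho(B)>b$ at $s=b'$. The matrix $B$ depends continuously on $s$, so some $s$ gives $\rho(B)=b$. □

**Example 2.** There is a three-set problem with $\rho_J=0.999$ and $\rho_G=0.01$. With two sets, $\rho_G=0.01$ would force $\rho_J<0.019$, by (3.1).

## 7. Conclusions

The asymptotic advantage of the Gauss–Seidel algorithm changes character between two sets and three. With two sets its supremum is $4/3$. With any fixed number $m\ge3$ of sets, the supremum grows like $n^{\alpha_m}$, and the Horst–Jacobi factor alone imposes no positive lower bound on the Gauss–Seidel factor.

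These statements concern root-convergence factors, and the large speedups come from nonnormality. They are not visible in the worst case of a single sweep. Indeed, let $\mathbf u$ be a real dominant eigenvector of $B$, and put $\mathbf v=M^{-1}H\mathbf u$. By (2.2), one linearized Gauss–Seidel sweep lowers the energy $\mathbf u^\top H\mathbf u$ by $q=\mathbf v^\top(I+D)\mathbf v$, where $\|\mathbf v\|^2\le q\le2\mathbf v^\top H\mathbf u$. Hence

$$
q\le4\|H\mathbf u\|^2=4(1-\rho_J)\,\mathbf u^\top H\mathbf u .
$$

The fast rate thus sets in only after a transient. Our examples are also large and specially structured, so they do not conflict with the moderate gains observed in [18].

We have not determined the best constants in Theorem 5.3, nor whether $S_m(n)/n^{\alpha_m}$ has a limit. It would also be of interest to find the corresponding exponents for the overrelaxed algorithm of [2].
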